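\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The sample complexity of convex stochastic optimization\\ and the bias of the sample optimal value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of an expectation over a convex body in $\R^n$, when every realization of the loss is convex and the sample can be stored and reused. It is known that the sample problem can have an accurate optimal value and yet a bad solution. We show that accurate optimal values are enough, provided they stay accurate when a linear term is added to the objective. Suppose that a batch of size $r$ gives these values with bias at most $\varepsilon$ divided by a logarithmic factor. Then an $\varepsilon$-solution can be found with high probability from $\widetilde O(r)$ samples, in $\widetilde O(n)$ sequential iterations of parallel runs of Vaidya's method. No Lipschitz constant, prox-function or moment above the first is needed. We also prove a converse. As a result, for \emph{every} uniformly bounded family of continuous convex losses with an arbitrary known linear term, the minimax risk equals the worst-case bias of the sample optimal value, up to logarithmic factors in the accuracy and in the sample size. As an application we obtain fast rates when the expected loss is strongly convex in a norm unknown to the method.

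Bibliography: 22 titles.
\end{abstract}

\section{Introduction}

This paper asks how many samples are needed to minimize $f(x)=\E f(x,\xi)$ with accuracy $\varepsilon$ over a convex body $Q\subset\R^n$. Gladin, Gasnikov and Ermakova \cite{GGE} showed that Vaidya's method \cite{Vaidya} with minibatching solves the problem in $\widetilde O(n)$ iterations. Each iteration takes a new batch, large enough to estimate a subgradient. (Here $\widetilde O$ hides powers of logarithms of the problem parameters.) They end with two observations. First, the batch size depends strongly on the choice of norm. Second, in the Euclidean case a single stored batch is enough, if one adds a quadratic regularizer and solves the resulting problem with accuracy $\sim\varepsilon^3$ \cite{SSSS09}. This raises the question of which property of a stored batch really makes it large enough, when no norm has been chosen.

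The known answers are tied to particular classes or particular methods. Stochastic mirror descent \cite{NJLS} needs a prox-function suited to the problem, and it is universal for \emph{online} problems with a given set of subgradients \cite{SST}. Uniform convergence of the sample average is not necessary \cite{SSSS09}. Minimizing the sample average is not optimal: even on the Euclidean ball it can require a number of samples proportional to $n$ \cite{Feldman}, \cite{BL}. The general upper bound for this method has the form $\widetilde O(n/\varepsilon)$ plus the complexity of linear losses \cite{CLY}. For arbitrary families of losses, learnability is equivalent to the existence of a stable asymptotic empirical minimizer \cite{SSSS10}, and \cite{AD} gives a criterion for solvability of convex problems. Neither result identifies the rate.

Our answer uses a classical quantity of stochastic programming, the downward bias of the sample optimal value \cite{MMW}. Guigues, Juditsky and Nemirovski \cite{GJN} showed that this value can be accurate even when the sample solution is poor. We prove that if the value is accurate under linear perturbations of the objective, then a good solution can be recovered, at a cost of logarithmic factors. We also prove that no method can do much better than this bias. To our knowledge, this is the first description of the minimax rate, up to logarithms, for an arbitrary bounded family of convex losses with a free linear term. Such a term is part of many models, for example the first-stage cost in two-stage stochastic programming.

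The method averages solutions of subsampled problems and then shrinks the feasible set around the average. Averaging over subsamples is Breiman's bagging \cite{Breiman}. Its stability is studied in \cite{EEP}, \cite{SBW}, and it is used to bound optimality gaps in \cite{LQ}. Shrinking the domain in stages is also a known device; see, for example, \cite{FKT}. Our analysis uses the Hoeffding decomposition \cite{vdV} and the discrete form of A.\,A.~Markov's inequality for polynomials. This use of polynomials follows the pattern of \cite{NS}, \cite{Razborov}, and the way the dimension enters resembles Pisier's estimate of the $K$-convexity constant \cite{Pisier}.

\section{Description of the result}

Consider the problem
\begin{equation}\label{problem}
 f_*=\min_{x\in Q}\bigl\{f(x):=\E f(x,\xi)\bigr\},\qquad \xi\sim P,
\end{equation}
where $Q\subset\R^n$ is convex and compact, and $B_\rho\subseteq Q\subseteq B_R$ for Euclidean balls of radii $\rho,R>0$. Throughout, we assume that
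\begin{equation}\label{assume}
\begin{gathered}
 f(\cdot,\xi)\ \text{is convex and continuous on } Q,\\
 \E\max_Q|f(\cdot,\xi)|<\infty,\qquad \E\osc_Q f(\cdot,\xi)\le B,
\end{gathered}
\end{equation}
where $\osc=\max-\min$. Then $f$ is continuous and $\osc_Qf\le B$. Let $x_*$ be a solution and let $0<\varepsilon\le B$. A method may evaluate a sampled function at any number of points. As in \cite{GGE}, a random $\tilde x\in Q$ is an \emph{$(\varepsilon,\beta)$-solution} if $\PP\{f(\tilde x)-f_*>\varepsilon\}\le\beta$.

Write $\hat f_r=\frac1r\sum_{l=1}^rf(\cdot,\xi^l)$ for the mean of a batch of $r$ independent samples. For $c\in\R^n$, write $f+c$ for the function $f(x)+\langle c,x\rangle$.

\begin{definition}
The bias of the sample optimal value under the perturbation $c$ is
\[
 b_r(c)=\min_Q(f+c)-\E\min_Q(\hat f_r+c).
\]
Let $C(\varepsilon)$ be the set of those $c$ for which $f+c$ has a minimizer $x\in Q$ with $f(x)\le f_*+\varepsilon$. Put
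\[
 \Delta_r(\varepsilon)=\sup_{c\in C(\varepsilon)}b_r(c).
\]
\end{definition}

The supremum stands outside the expectation, so no uniform convergence is involved. The bias is nonnegative by Jensen's inequality. It does not increase with $r$, because $\hat f_{r+1}$ is the average of its leave-one-out means. It is invariant under affine changes of variables. Note also that $C(B)=\R^n$.

Set $T=\lceil\log_2(2nB/\varepsilon)\rceil$. The main result (Theorem \ref{main}) is that the condition
\begin{equation}\label{cond}
 \Delta_r(\varepsilon)\le\frac{\varepsilon}{128\,T}
\end{equation}
is enough to find an $(\varepsilon,\beta)$-solution from
\begin{equation}\label{samples}
 O\Bigl(r\,T\,\log^2(2n)\,\log\frac{2T}{\beta}\Bigr)
\end{equation}
samples.

Conversely, fix any $P$ and $c$. Every method with $m$ samples has expected error of order at least $b_{2m}(c)/\log(2m)$ for the perturbed problem, on the distributions obtained from $P$ by partial resampling (Theorem \ref{lower}). Together the two bounds determine the minimax rate for a bounded family of losses up to logarithms (Theorem \ref{families}).

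\section{Vaidya's method on subsamples}\label{sec:method}

Vaidya's method keeps a polytope that contains the solution. At each iteration it either drops a constraint or adds a cut computed at the volumetric center. It returns the best point visited. We need only the following guarantee, which is Theorem 1 of \cite{GGE} for exact subgradients. The number $\gamma$ is a small absolute constant, a parameter of the method.

\begin{theorem}[\cite{Vaidya}, \cite{GGE}]\label{vaidya}
Let $h$ be convex and continuous on a convex compact set $Q'$, where $B_{\rho'}\subseteq Q'\subseteq B_R$. After $N\ge\frac{2n}{\gamma}\log\frac{n^{1.5}R}{\gamma\rho'}+\frac1\gamma\log\pi$ iterations, Vaidya's method returns $x^N\in Q'$ with
\[
 h(x^N)-\min_{Q'}h\le\frac{n^{1.5}R}{\gamma\rho'}\exp\Bigl(\frac{\log\pi-\gamma N}{2n}\Bigr)\osc_{Q'}h .
\]
\end{theorem}

Let $\|\cdot\|$ be the norm whose unit ball is $Q-Q$, so that $Q$ has diameter $1$. John's theorem (see \cite{Pisier}) gives two facts. There is a Hilbert norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt n\|x\|$; it is used only in the proofs. Also, the center $x^\circ$ of the largest ellipsoid in $Q$ satisfies
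\begin{equation}\label{center}
 x^\circ+\tfrac1{2n}(Q-Q)\subseteq Q .
\end{equation}
The parameters of the method, whose constants we have not optimized, are
\begin{gather*}
 D=\lceil\log_2n\rceil+14,\qquad j=128D^2,\qquad k=4j,\\
 M=1024\,n,\qquad L=\lceil32\ln(T/\beta)\rceil,\qquad \tau=\frac{\varepsilon}{128\,T}.
\end{gather*}
Put $Q_0=Q$. For $t=0,\dots,T-1$ do the following.
\begin{enumerate}
\item Independently for $l=1,\dots,L$:
\begin{itemize}
\item draw $k$ new batches of size $r$, with means $h_1,\dots,h_k$;
\item draw $M$ independent uniform subsets $I\subset\{1,\dots,k\}$ of size $j$;
\item for each subset, minimize $h_I=\frac1j\sum_{i\in I}h_i$ over $Q_t$ by Vaidya's method, with error at most $(\tau/B)\osc_{Q_t}h_I$;
\item let $u_t^l$ be the average of these $M$ solutions.
\end{itemize}
\item Put $u_t=\frac1L\sum_lu_t^l$ and $Q_{t+1}=\{x\in Q:\|x-u_t\|\le2^{-t-2}\}$.
\end{enumerate}
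The output is
\[
 \tilde x=(1-\eta)u_{T-1}+\eta x^\circ,\qquad \eta=\frac{\varepsilon}{2B}.
\]
Ties in Vaidya's method are broken by a fixed rule, so its output is a symmetric function of the $j$ batches it receives.

\begin{remark}\label{oracle}
Whenever we count iterations or mention subgradients, we assume that $f(x,\xi)$ and a measurable subgradient $\partial_xf(x,\xi)$ can be computed at each $x\in Q$. The sample bound does not need this: Vaidya's method can be replaced by the exact minimizer of least Euclidean norm. Separation from $Q_t$ depends only on the known set $Q$ and on $u_{t-1}$, and uses no samples.
\end{remark}

\begin{remark}\label{cost}
The set $Q_{t+1}$ contains $u_t+2^{-t-2}(Q-u_t)$, and hence a Euclidean ball of radius $2^{-t-2}\rho$. By Theorem \ref{vaidya}, each run takes $O\bigl(n\log\frac{2nBR}{\rho\varepsilon}\bigr)$ iterations. The $LM$ runs of a stage can be executed in parallel. The total number of subgradient evaluations is $\widetilde O(n^2r)$.
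\end{remark}

\section{Proof of the main result}

The first lemma turns the bias of optimal \emph{values} into a statement about \emph{points}. Define
\[
 \tilde f(x)=\sup_{c\in C(\varepsilon)}\Bigl[\min_Q(f+c)-\langle c,x\rangle\Bigr].
\]

\begin{lemma}\label{mean}
The function $\tilde f$ is convex, and on $Q$
\begin{equation}\label{sandwich}
 \min\{f,\;f_*+\varepsilon\}\le\tilde f\le f .
\end{equation}
For every measurable function $z$ of a batch of size $r$, with values in $Q$,
\begin{equation}\label{jensen}
 \tilde f(\E z)\le\E\hat f_r(z)+\Delta_r(\varepsilon).
\end{equation}
In particular, $f(\E z)\le\E\hat f_r(z)+\sup_{c\in\R^n}b_r(c)$.
\end{lemma}

\begin{proof}
The function $\tilde f$ is a supremum of affine minorants of $f$, so it is convex and $\tilde f\le f$. Suppose $f(y)\le f_*+\varepsilon$ and $g\in\partial f(y)$. Then $-g\in C(\varepsilon)$, and so
\[
 \tilde f(x)\ge f(y)+\langle g,x-y\rangle .
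\]
Let $x$ be an interior point of $Q$. If $f(x)\le f_*+\varepsilon$, take $y=x$. Otherwise take $y$ on the segment $[x_*,x]$ with $f(y)=f_*+\varepsilon$. This point is interior, and $\langle g,y-x_*\rangle\ge\varepsilon$. Hence $\langle g,x-y\rangle\ge0$. In both cases the left inequality of \eqref{sandwich} holds at $x$.

For a boundary point $x$, put $x_\lambda=(1-\lambda)x+\lambda x^\circ$. Then
\[
 (1-\lambda)\tilde f(x)+\lambda\tilde f(x^\circ)\ge\tilde f(x_\lambda)\ge\min\{f(x_\lambda),f_*+\varepsilon\},
\]
and we let $\lambda\to0$.

Finally, for each $c\in C(\varepsilon)$,
\[
 \E\hat f_r(z)+\langle c,\E z\rangle\ge\E\min_Q(\hat f_r+c)\ge\min_Q(f+c)-\Delta_r(\varepsilon).
\]
Taking the supremum over $c$ gives \eqref{jensen}. The last assertion is the case $\varepsilon=B$, in which $\tilde f=f$.
\end{proof}

Thus a sample solution becomes good once we average it over a new batch. The method cannot take that average, since it does not know $P$. The next lemma shows that averaging over subsamples gives a nearby point.

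Let $h_1,\dots,h_k$ be independent and identically distributed, and let $A$ be a symmetric measurable function of $j$ of them. For $0\le i\le j$ put
\begin{equation}\label{U}
\begin{gathered}
 A_i(h_1,\dots,h_i)=\E[A(h_1,\dots,h_j)\mid h_1,\dots,h_i],\\
 U_i=\binom ki^{-1}\sum_{|I|=i}A_i\bigl((h_l)_{l\in I}\bigr),
\end{gathered}
\end{equation}
where $I$ runs over subsets of $\{1,\dots,k\}$. The point $U_j$ can be computed from the data, whereas $U_{j-1}$ depends on $P$.

\begin{lemma}\label{poly}
Let $D,j,k$ be as in Section \ref{sec:method}. If $A$ takes values in a convex compact set of diameter at most $d$ in the norm $\|\cdot\|$, then $\E\|U_j-U_{j-1}\|\le d/16$.
\end{lemma}

\begin{proof}
We may assume $d=1$. The Hoeffding decomposition \cite[Ch.~11]{vdV} reads
\[
 A=\E A+\sum_{\varnothing\ne J\subseteq\{1,\dots,j\}}a_{|J|}\bigl((h_l)_{l\in J}\bigr).
\]
Here each $a_s$ is symmetric and has mean zero in each argument separately. Hence terms with different index sets are orthogonal. With $v_s=\E|a_s|^2$ we have
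\[
 \sum_{s=1}^j\binom jsv_s=\E|A-\E A|^2\le n .
\]
Let $H_s$ be the average of $a_s$ over all $s$-element subsets of $\{h_1,\dots,h_k\}$. The $H_s$ are orthogonal, $\E|H_s|^2=v_s/\binom ks$, and
\[
 U_i-\E A=\sum_{s=1}^j\binom isH_s=p(i)+e_i,\qquad p(i)=\sum_{s=1}^D\binom isH_s .
\]
The function $p$ is a vector polynomial in $i$ of degree at most $D$. Since $\binom js/\binom ks\le4^{-s}$,
\[
 \E|e_i|^2=\sum_{s>D}\binom is^2\frac{v_s}{\binom ks}\le4^{-D-1}n .
\]
Put $e=\max_{0\le i\le j}\|e_i\|$. We have $e_0=0$, $\sqrt n\le2^{D/2-7}$ and $D\ge14$. Therefore
\[
 \E e\le\sqrt{jn}\;2^{-D-1}\le\sqrt{32}\cdot2^{-7}D\,2^{-D/2}<\frac1{96}.
\]

Let $q$ be a real polynomial of degree at most $D$. Markov's inequality gives
\[
 \max_{[0,j]}|q'|\le\frac{2D^2}{j}\max_{[0,j]}|q|
 \le\frac{2D^2}{j}\Bigl(\max_{i\in\{0,\dots,j\}}|q(i)|+\frac12\max_{[0,j]}|q'|\Bigr).
\]
Hence
\[
 |q(j)-q(j-1)|\le\frac{4D^2}{j}\max_i|q(i)|=\frac1{32}\max_i|q(i)| .
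\]
For each realization of the data, apply this to $q=\langle w,p\rangle$, where $w$ is any functional of norm one. Since $\|p(i)\|\le1+e$, we obtain $\|p(j)-p(j-1)\|\le(1+e)/32$. So $\|U_j-U_{j-1}\|\le\frac1{32}+3e$, and it remains to take expectations.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{assume}, let $0<\varepsilon\le B$ and $\beta\in(0,1)$, and let the batch size $r$ satisfy \eqref{cond}. Then the method of Section \ref{sec:method} returns an $(\varepsilon,\beta)$-solution of problem \eqref{problem}. The number of samples it uses is \eqref{samples}. With the oracle of Remark \ref{oracle}, it makes $O\bigl(n\log^2\frac{2nBR}{\rho\varepsilon}\bigr)$ sequential iterations.
\end{theorem}

\begin{proof}
The method draws $TLkr$ samples, and the iterations are counted in Remark \ref{cost}. It remains to prove the accuracy. Put $\lambda=\varepsilon/(2T)=64\tau$ and $f_t=\min_{Q_t}f$.

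Condition on the stages before $t$, and suppose that $f_t\le f_*+t\lambda$. This holds for $t=0$. The set $Q_t$ has diameter at most $d=2^{-t}$. Define the convex set
\[
 G=\{x\in Q_t:f(x)\le f_t+\lambda\}.
\]
We claim that
\begin{equation}\label{stage}
 \PP\{\dist(u_t,G)>d/4\}\le\beta/T,
\end{equation}
where the distance is measured in $\|\cdot\|$.

Fix $l$. Let $A$ be the output of Vaidya's method on $j$ batches, and define $A_i$, $U_i$ by \eqref{U}. Write $\bar h=\frac1j\sum_{i\le j}h_i$ and $A=A(h_1,\dots,h_j)$. By symmetry, and because $\E\osc_{Q_t}\bar h\le B$,
\[
 \E h_j(A)=\E\bar h(A)\le\E\min_{Q_t}\bar h+\tau\le f_t+\tau .
\]
Apply \eqref{jensen} to the last batch with the other $j-1$ batches fixed, and then integrate over those. By \eqref{cond} this gives $\E\tilde f(A_{j-1})\le f_t+2\tau$. Since $\tilde f$ is convex,
\[
 \E\tilde f(U_{j-1})\le f_t+2\tau .
\]
We have $f_t+\lambda\le f_*+\varepsilon/2$. So \eqref{sandwich} shows that $\tilde f\ge f_t$ on $Q_t$ and $\tilde f>f_t+\lambda$ on $Q_t\setminus G$. As $U_{j-1}\in Q_t$, it follows that $\PP\{U_{j-1}\notin G\}\le2\tau/\lambda=1/32$. Hence
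\[
 \E\dist(U_{j-1},G)\le d/32 .
\]

Given the batches, $u_t^l$ is an average of $M$ independent points of $Q_t$ with mean $U_j$. Therefore
\[
 \E\|u_t^l-U_j\|\le d\sqrt{n/M}=d/32 .
\]
Adding the bound of Lemma \ref{poly}, we get $\E\dist(u_t^l,G)\le d/8$.

The variables $\dist(u_t^l,G)$, $l=1,\dots,L$, are independent and lie in $[0,d]$. By convexity, their average is at least $\dist(u_t,G)$. Hoeffding's inequality now bounds the probability in \eqref{stage} by $e^{-L/32}\le\beta/T$, which proves the claim.

If $\dist(u_t,G)\le d/4$, then $Q_{t+1}$ meets $G$, and so $f_{t+1}\le f_*+(t+1)\lambda$. By induction, with probability at least $1-\beta$ there is a point $v\in Q$ with
\[
 f(v)\le f_*+\varepsilon/2,\qquad \|u_{T-1}-v\|\le2^{-T-1}\le\frac{\eta}{2n}.
\]
By \eqref{center}, the point $y=x^\circ+\frac{1-\eta}{\eta}(u_{T-1}-v)$ lies in $Q$. Since $\tilde x=(1-\eta)v+\eta y$, we conclude that $f(\tilde x)\le f_*+\varepsilon/2+\eta B=f_*+\varepsilon$.
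\end{proof}

\section{Lower bound and families of losses}

Let $\mathcal N_K(P)$ be the set of distributions
\[
 \Bigl(1-\frac sK\Bigr)P+\frac1K\sum_{i=1}^s\delta_{\zeta_i},\qquad 0\le s\le K,
\]
where $\zeta_1,\dots,\zeta_s$ are possible values of $\xi$. Using a large random sample as the hard distribution is a standard idea in learning theory. We vary $s$ as well, so that the bound remains useful for fast rates.

\begin{theorem}\label{lower}
Let $P$ satisfy \eqref{assume}, and let $c\in\R^n$. Consider any randomized method that knows $P$ and $c$, receives $m$ independent samples from an unknown $P'\in\mathcal N_{2m}(P)$, and has to minimize $\E_{P'}f(\cdot,\xi)+c$ over $Q$. The supremum $\mathcal E$ of its expected error over $P'$ satisfies
\[
 \mathcal E\ge\frac{b_{2m}(c)}{2\lceil\log_2(4m)\rceil}.
\]
\end{theorem}

\begin{proof}
Include $c$ in the losses, and put $K=2m$. Let $\zeta_1,\dots,\zeta_K$ be independent with distribution $P$. For $I\subseteq\{1,\dots,K\}$ put
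\[
 f_I=f+\frac1K\sum_{i\in I}\bigl(f(\cdot,\zeta_i)-f\bigr),\qquad
 \varphi(|I|)=f_*-\E\min_Qf_I .
\]
Then $\varphi(0)=0$ and $\varphi(K)=b_K(c)$. By Jensen's inequality, $\varphi$ is nondecreasing.

For $I=\{1,\dots,s\}$, the function $f_I$ is the objective of a random $P'\in\mathcal N_K(P)$. To sample from $P'$, draw an index $i$ uniformly from $\{1,\dots,K\}$. Return $\zeta_i$ if $i\in I$, and a new sample from $P$ otherwise.

Let $J$ be the set of indices in $I$ that occur in the $m$ draws. Condition on the indices, on the returned samples and on the randomness of the method. This fixes the output $\tilde x$, while the $\zeta_i$ with $i\notin J$ still have distribution $P$. Hence
\[
 \E f_I(\tilde x)=\E f_J(\tilde x)\ge\E\min_Qf_J=f_*-\E\varphi(|J|).
\]
Subtracting $\E\min_Qf_I$ gives
\begin{equation}\label{thin}
 \mathcal E\ge\varphi(s)-\E\varphi(|J|),\qquad \E|J|\le sm/K=s/2 .
\end{equation}
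Consider the Markov chain with $s_0=K$ whose step from $s$ has the distribution of $|J|$. Then $\PP\{s_t\ge1\}\le\E s_t\le K2^{-t}$. Summing \eqref{thin} along the chain, we get
\[
 \varphi(K)\le t\mathcal E+\E\varphi(s_t)\le t\mathcal E+K2^{-t}\varphi(K).
\]
Take $t=\lceil\log_2(2K)\rceil$.
\end{proof}

Now let $\mathcal F$ be any Borel family of continuous convex functions $Q\to[0,B]$. A problem is specified by an unknown distribution $P$ on $\mathcal F$ and a known vector $c\in\R^n$. The goal is to minimize $f+c$. Define the minimax risk and the worst-case bias:
\[
 \mathcal R_m=\inf_{\tilde x}\sup_{P,c}\E\Bigl[(f+c)(\tilde x)-\min_Q(f+c)\Bigr],\qquad
 \mathcal B_m=\sup_{P,c}b_m(c)\le B .
\]
The infimum is over all methods that use $m$ samples.

\begin{theorem}\label{families}
\textup{(a)} There is an absolute constant $C_0$ with the following property. Let $\mathcal B_m>0$, and put $\Lambda=\lceil\log_2(4nB/\mathcal B_m)\rceil$ and $m'=\lceil C_0m\Lambda^2\log^2(2n)\rceil$. Then
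\[
 \mathcal R_m\ge\frac{\mathcal B_{2m}}{2\lceil\log_2(4m)\rceil},\qquad
 \mathcal R_{m'}\le192\,\Lambda\,\mathcal B_m .
\]
\textup{(b)} Suppose, in addition, that the functions in $\mathcal F$ are $B$-Lipschitz in the norm $\|\cdot\|$. Then for all $r,m\ge1$, with no dependence on the dimension,
\[
 \mathcal R_m\le\mathcal B_r+Br/m,\qquad \mathcal B_m\le\mathcal R_r+Br/m .
\]
\end{theorem}

\begin{proof}
(a) The first inequality is Theorem \ref{lower}. For the second, restrict the problem to
\[
 Q^c=\Bigl\{x\in Q:\langle c,x\rangle\le\min_{y\in Q}\langle c,y\rangle+B\Bigr\}.
\]
This convex body contains every minimizer of $f+c$. On it the losses $f(\cdot,\xi)+c$ have oscillation at most $2B$.

The restriction does not raise the bias above $\mathcal B_m$. Indeed, let $z$ minimize $\hat f_m+c'$ over $Q^c$, for any $c'$. Then $\E z\in Q^c$, and Lemma \ref{mean} gives
\[
 \min_{Q^c}(f+c')\le(f+c')(\E z)\le\E\min_{Q^c}(\hat f_m+c')+\mathcal B_m .
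\]
Put $\varepsilon=128\Lambda\mathcal B_m$. If $\varepsilon>2B$, any point of $Q^c$ is good enough. Otherwise apply Theorem \ref{main} on $Q^c$, with $2B$ in place of $B$, $r=m$ and $\beta=\varepsilon/(4B)$. Then $T\le\Lambda$, so \eqref{cond} holds. Also $2T/\beta\le B/\mathcal B_m$, so at most $m'$ samples are used. The expected error is at most $\varepsilon+2B\beta=192\Lambda\mathcal B_m$.

(b) Given $m$ samples, draw $r$ of them with replacement. Let $z$ be the least-norm minimizer of their mean plus $c$, and let $\tilde x$ be the expectation of $z$ over the draws. Lemma \ref{mean}, applied to the empirical distribution, gives
\[
 (\hat f_m+c)(\tilde x)\le\min_Q(\hat f_m+c)+\mathcal B_r .
\]
A given sample is drawn with probability at most $r/m$. So replacing $\xi^i$ by an independent copy moves $\tilde x$ by at most $r/m$. As in the usual stability argument \cite{EEP}, \cite{SSSS10}, it follows that $\E f(\tilde x)\le\E f(\tilde x,\xi^i)+Br/m$. Averaging over $i$ proves the first inequality.

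For the second, use the proof of the first inequality in \eqref{thin} with $K=s=m$, for a method with $r$ samples. Then $|J|\le r$ and $\varphi(|J|)\le Br/m$. Hence $\mathcal R_r\ge b_m(c)-Br/m$.
\end{proof}

Part (b) shows that a collection of $B$-Lipschitz families, of unbounded dimensions, can be learned at a common rate if and only if their biases tend to zero at a common rate. Part (a) shows that in dimension $n$ the two rates agree up to logarithms.

\section{Examples}

Let $\hat g_r(x)$ be the mean of $\partial_xf(x,\xi)$ over a batch of size $r$. Assume that $g(x)=\E\hat g_r(x)$ exists.

\paragraph{Comparison with minibatching.}
Let $z$ minimize $\hat f_r+c$, and put $\bar z=\E z$. Use the subgradient inequality at $\bar z$ and the identity $\E\langle g(\bar z),z-\bar z\rangle=0$. This gives
\begin{equation}\label{delta}
 b_r(c)\le\sup_{x\in Q}\E\max_{y\in Q}\langle g(x)-\hat g_r(x),y-x\rangle .
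\end{equation}
The right side is the bound on the inexactness of a minibatch subgradient that underlies \cite{GGE}. Under the noise assumption made there, it is at most $2\sigma R/\sqrt r$. The bias can be much smaller, as the next example shows.

\paragraph{Strong convexity in an unknown norm.}
Here only the expected loss is strongly convex. The realizations are merely convex, and the method does not use the norm.

\begin{proposition}\label{fast}
Assume \eqref{assume}. Let $f$ be $1$-strongly convex on $Q$ in some norm $\|\cdot\|_\circ$, with dual norm $\|\cdot\|_\star$. Put $\kappa=1/(140\sqrt T)$, and suppose that
\[
 \bigl(\E\|\hat g_{r_0}(x)-g(x)\|_\star^2\bigr)^{1/2}\le\kappa\bigl(\sqrt\varepsilon+\|x-x_*\|_\circ\bigr)
 \quad\text{for all }x\in Q .
\]
Then \eqref{cond} holds for every $r\ge(T+8)r_0$.
\end{proposition}

\begin{proof}
Strong convexity at midpoints shows that $Q$ has $\|\cdot\|_\circ$-diameter at most $\sqrt{8B}$. Let $c\in C(\varepsilon)$, and let $x_c$ minimize $f+c$. Then $\|x_c-x_*\|_\circ\le\sqrt{2\varepsilon}$. So the noise at $x$ has $L_2$-norm at most $s+\kappa\|x-x_c\|_\circ$, where $s=3\kappa\sqrt\varepsilon$.

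Include $c$ in the losses. Take $\ell=T+8$ batches of size $r_0$, with means $h_1,\dots,h_\ell$. Let $z$ be the least-norm minimizer of their sum. Put
\[
 z_i=\E[z\mid h_1,\dots,h_i],\qquad a_i=\bigl(\E\|z_i-x_c\|_\circ^2\bigr)^{1/2},\qquad b=b_{\ell r_0}(c).
\]
For $0\le i<\ell$, let $w_i$ be the subgradient noise of batch $i+1$ at the point $z_i$. Given the first $i$ batches, both $w_i$ and $z_{i+1}-z_i$ have mean zero. By symmetry, Jensen's inequality and the subgradient inequality at $z_i$,
\[
 f(x_c)-b=\E h_{i+1}(z)\ge\E h_{i+1}(z_{i+1})\ge\E f(z_i)+\E\langle w_i,z_{i+1}-x_c\rangle .
\]
Strong convexity and the Cauchy--Schwarz inequality now give
\begin{equation}\label{rec}
 b+\tfrac12a_i^2\le(s+\kappa a_i)\,a_{i+1}.
\end{equation}
Since $b\ge0$, either $a_i\le4\kappa a_{i+1}$ or $a_i^2\le4sa_{i+1}$. In both cases $a_i\le\max\{8s,a_{i+1}/2\}$.

We have $a_\ell\le\sqrt{8B}$, and $2^{1-\ell}\sqrt{8B}\le8s$ because $B/\varepsilon\le2^{T-1}$. Hence $a_0,a_1\le8s$. Then \eqref{rec} with $i=0$ gives
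\[
 b\le16s^2=144\kappa^2\varepsilon\le\frac{\varepsilon}{128\,T}.
\]
Larger $r$ are covered because the bias does not increase with $r$.
\end{proof}

In particular, let $\Sigma(x)$ be the covariance of $\partial_xf(x,\xi)$. Suppose that for some positive definite matrix $H$, the function $f(x)-\frac12x^\top Hx$ is convex and
\[
 \tr\bigl(H^{-1}\Sigma(x)\bigr)\le\sigma^2+\nu\,(x-x_*)^\top H(x-x_*)\quad\text{on }Q .
\]
Then we may take $r_0=O\bigl(1+T\nu+T\sigma^2/\varepsilon\bigr)$, and the method needs
\[
 \widetilde O\bigl(1+\nu+\sigma^2/\varepsilon\bigr)
\]
samples. This holds for all admissible $H$ at once. The bound involves neither smoothness nor the condition number of $H$, and apart from $\sigma$ and $\nu$ it depends on $n$ only logarithmically. For smooth problems, bounds of this type with fewer logarithms are known, and they are attained by cheaper first-order methods \cite{FGKS}, \cite{JP}.

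\paragraph{The perturbations and a logarithmic factor are needed.}
Let $Q=[-1,1]^n$, and let $\theta\in\{\pm1\}^n$ be unknown and uniformly distributed.

First take $f(x,\xi)=1-\theta_\xi x_\xi$, with $\xi$ uniform on $\{1,\dots,n\}$. All these losses vanish at $\theta$, so $b_r(0)=0$ for every $r$. But $n/2$ samples leave at least half of the coordinates unseen, and the expected error is then at least $1/2$. Thus $\Delta_r$ cannot be replaced by $b_r(0)$ in Theorem \ref{main}.

Next take $f(x,\xi)=\max_{i\in\xi}(1-\theta_ix_i)$, where $\xi$ is a uniform random subset of $\{1,\dots,n\}$ and $\max\varnothing=0$. Sort the coordinates by decreasing $1-\theta_ix_i$. The subgradient is supported on the $l$-th of them with probability $2^{-l}$. So \eqref{delta} gives
\[
 \sup_cb_r(c)\le2\sum_{l\ge1}\sqrt{2^{-l}/r}\le5/\sqrt r .
\]
With at most $\log_2n$ samples, some coordinate $i$ is unseen with probability at least $1-1/e$. Then $\theta_i\tilde x_i\le0$ with probability at least $1/2$, and in that case $f(\tilde x)-f_*\ge1/2$. The expected error therefore exceeds $1/7$. So no method attains error $O(\sup_cb_r(c))$ from $O(r)$ samples, with absolute constants, on all problems.

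\section{Conclusion}

For convex realizations and a stored sample, the required sample size is governed by a single quantity: the bias of the sample optimal value under linear perturbations. The norm and the regularizer in the offline approach of \cite{GGE} are not needed. A norm enters only as a tool for estimating the bias, and it can be chosen after the method has been run.

We note the limits of these results. We do not know the optimal powers of the logarithms, or whether the factor $T$ in \eqref{cond} can be removed. The perturbations in Theorem \ref{lower} need not be small in total variation. So the two-sided statement concerns families of losses, and we do not claim optimality at each single distribution. Finally, our method evaluates each sample at many points and uses the convexity of each realization. It does not address the question raised in \cite{GGE} about the smallest batch for online methods, which use each sample at one point only.

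\end{document}
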